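# How Many Ways Can the Points of a Metric Space Rank One Another?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Suppose each of $n$ points in a metric space ranks the others by distance. We show that the number of possible outcomes is
$$(4n/e)^{\binom n2}\exp\Big(-\tfrac a2\,n^{4/3}+O(n\log^5 n)\Big),$$
where $-a=-2.3381\ldots$ is the first zero of the Airy function. The correction of order $n^{4/3}$ comes from chains in which each point is the best remaining friend of its predecessor. For almost every metrizable ranking system these chains have length of order $n^{1/3}$, and the limiting density of the length is the square of an Airy function. The proofs reduce both questions to counting decompositions of the complete graph into self-avoiding trees.

**MSC class:** Primary: 05A16; Secondary: 05C30, 06A07, 60C05

> *Ein Jüngling liebt ein Mädchen, die hat einen andern erwählt.*
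>
> Heinrich Heine, 1823

## 1. Counting Metrizable Ranking Systems

### 1.1 Motivation

A comparison-based nearest neighbor algorithm sees a metric space only through its *ranking system*, which records the order in which each point ranks the others. Baron and Darling [2] call the systems that arise from metrics *concordant*, and write $R_n$ for the set of them on $n$ points. They show that nearest neighbor descent fails on the system induced by a random ordering of the $N:=\binom n2$ distances, and they warn that this system is far from uniform on $R_n$.

We ask how large $R_n$ is, and what happens in a uniformly chosen member when one passes from a point to its best friend, then to that friend's best friend, and so on. The two answers are linked. Such chains cannot intersect themselves. This confines them to length about $n^{1/3}$ (Theorem 2.6), and puts a term of order $n^{4/3}$ into $\log|R_n|$ (Theorem 2.5).

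### 1.2 Ranking systems versus acyclic orientations

The bounds in [2, Section 5] are $\prod_{k\le n-2}k!<|R_n|<((n-1)!)^n$. Darling, Grilliette & Logan [3] describe concordant systems as acyclic orientations of the line graph of $K_n$, and pose counting problems for a larger class. General degree bounds for acyclic orientations, for which see Kahale & Schulman [8], give
$$\big((2n-3)/e\big)^N\le |R_n|\le(2n-3)^N.$$
These leave $\log|R_n|$ uncertain by order $n^2$, and we know of no published estimate that does better. We reduce the uncertainty to $O(n\log^5n)$.

Several ingredients are borrowed. Our encoding is a variant of the nearest neighbor chain algorithm of hierarchical clustering, surveyed by Murtagh [11]. It is also an instance of Viennot's [14] correspondence between heaps and walks, and its trees are Godsil's [7] tree-like walks. The upper bound uses the random order entropy method of Radhakrishnan [12] and Linial & Luria [10]. The lower bound counts the outcomes of a random greedy packing; compare Keevash [9] and Allen et al. [1]. The difficulty in both bounds is accuracy, since the term we want is only of order $n^{-2/3}$ per pair.

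Airy corrections occur in other counts, such as that of Elvey Price, Fang & Wallner [5]. The density in Theorem 2.6 is the one found by Ferrari & Spohn [6] for constrained Brownian motion.

### 1.3 Outline of the paper

We first encode ranking systems by forests and state the results (Section 2). Next we prove the upper bound (Section 3) and the lower bound (Section 4). The small gap between them then yields the law of the chain length (Section 5). Estimates for Hermite polynomials are collected in the Appendix.

Throughout, $n$ is large, $\ell:=\log n$, and $\operatorname{Ent}$ denotes Shannon entropy in natural units.

## 2. Chains of Best Friends

### 2.1 The chain algorithm

Take $S=[n]$, and abbreviate a pair $\{u,v\}$ to $uv$. A linear order $\preccurlyeq$ on $\binom S2$ induces a ranking system $\varphi(\preccurlyeq)$, in which $u$ prefers $v$ to $w$ iff $uv\prec uw$. The systems obtained in this way are the **concordant ranking systems** (CRSes). They are exactly the ones induced by metrics [2, Lemma 5.5].

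Given a CRS, we delete the pairs one at a time. The *best friend* of $v$ is the point $w$ that $v$ likes most among those with $vw$ undeleted. Maintain a chain $v_0,\dots,v_h$, which initially consists of a root $v_0$. Let $w$ be the best friend of $v_h$.

- If $h\ge1$ and $w=v_{h-1}$, delete the pair $v_{h-1}v_h$ and drop $v_h$ from the chain. Call $h$ the **depth** $D(v_{h-1}v_h)$ of this pair.
- Otherwise append $w$ to the chain.

Repeat until the root lies in no undeleted pair. Do this for the roots $1,\dots,n$ in turn.

**Definition 2.1.** A *shape* $\tau$ is a rooted plane tree of height less than $n$. It has $|\tau|$ edges, and its node $b$ has depth $h(b)$ and $c(b)$ children. A *chain tree* $P$ is a shape whose nodes are labelled by points of $S$ so that

1. no node has the same label as one of its ancestors;
2. distinct edges carry distinct pairs of labels.

Let $\deg_P(v)$ count the pairs of $P$ that contain $v$, and put $\Delta(P):=\max_v\deg_P(v)$. Ancestors are always proper ancestors.

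Record a run of the algorithm by giving the current node a new child whenever a point is appended. The result is the **chain forest** of the CRS.

**Example 2.2 (Four points on a line).** Place points $1,2,3,4$ at $0,4,6,7$. The chain first grows to $1,2,3,4$. Pairs are deleted in the order $34,23,24,12,13,14$, at depths $3,2,2,1,1,1$. The first tree is $1(2(3(4),4),3,4)$, and the other three have no edges.

**Lemma 2.3.**

(a) *The chain forest of a CRS consists of $n$ chain trees whose pairs partition $\binom S2$. It determines the CRS.*

(b) *Let $P_1,\dots,P_J$ be chain trees with no pair in common. List their pairs tree by tree, each tree in postorder, and then list the remaining pairs in any order. The induced CRS, together with the root labels and the sizes $|P_i|$, determines $P_1,\dots,P_J$.*

*Proof.* (a) At all times $v_{i+1}$ is the best friend of $v_i$. Hence the pairs $v_iv_{i+1}$ strictly decrease along the chain, in any order $\preccurlyeq$ that induces the CRS. If the best friend of $v_h$ were $v_i$ with $i\le h-2$, we would have $v_iv_{i+1}\succ v_hv_i\succ v_iv_{i+1}$. So the chain never repeats a point.

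A pair enters the chain at most once, and is deleted when it leaves. Every pair is eventually deleted, since every point serves as a root. Finally, each point loses its pairs in its own order of preference, so the forest determines the rankings.

(b) Suppose the pairs of $P_1,\dots,P_{i-1}$ have been deleted, and start the algorithm at the root label of $P_i$. We claim that it traverses $P_i$ depth first. Suppose it has reached a node $b$ with label $v$. No descendant of $b$ has label $v$. Therefore the first undeleted pair containing $v$ joins $b$ to its next child if there is one, and to its parent otherwise. This proves the claim, and $P_i$ is recovered after $|P_i|$ deletions. ∎

### 2.2 Weights of shapes

If condition 2 of Definition 2.1 is ignored, a shape $\tau$ with a given root label has
$$\omega(\tau):=\prod_{b\ne\text{root}}(n-h(b))$$
labellings. Sums of these weights are governed by the Hermite polynomials
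$$He_0=1,\qquad He_1=y,\qquad He_m=y\,He_{m-1}-(m-1)He_{m-2}.$$
For fixed $j$, the $j$th largest zero of $He_n$ is
$$2\sqrt n-a^{(j)}n^{-1/6}+O(n^{-1/2}),\tag{1}$$
where $-a^{(j)}$ is the $j$th zero of $\operatorname{Ai}$; see [4, §18.16(v)]. Put $a:=a^{(1)}$, and let $\lambda=\lambda_n$ be the square of the largest zero of $He_n$. Then
$$\lambda_n=4n-4an^{1/3}+O(1).\tag{2}$$
Define also
$$U(z):=\operatorname{Ai}(z-a)/\operatorname{Ai}'(-a),\qquad z\ge0 .$$
The identity $(z\operatorname{Ai}^2-\operatorname{Ai}'^2)'=\operatorname{Ai}^2$ shows that $U^2$ is a probability density.

Call a shape with $s$ edges **tame** if every node has at most $20\ell$ children and the height is at most
$$H(s):=10\,\ell\min\{\sqrt s,\;n^{1/3}\}.$$
The next proposition is proved in the Appendix.

**Proposition 2.4 (Shape estimates).**

(a) *There are $q_0,\dots,q_{n-1}\in[0,\frac34]$, with $q_{n-1}=0$, such that every shape satisfies*
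$$\prod_{b\in\tau}(1-q_{h(b)})\,q_{h(b)}^{\,c(b)}=(1-q_0)\,\omega(\tau)\,\lambda_{n+1}^{-|\tau|}.$$

(b) *For $1\le s\le n$, the tame shapes with $s$ edges have total weight at least $\lambda^s/(2n)$.*

(c) *Fix a bounded Lipschitz function $f$ on $[0,\infty)$ and $\theta\in[-1,1]$. There is a number $\lambda(\theta)$ such that, for all $s\ge 0$,*
$$\sum_{|\tau|=s}\omega(\tau)\exp\Big(\theta n^{-2/3}\sum_{b\neq\text{root}}f\big(h(b)/n^{1/3}\big)\Big)\le\lambda(\theta)^s,$$
*and*
$$\log\frac{\lambda(\theta)}{\lambda}\le n^{-2/3}\Big(\theta\int_0^\infty fU^2+O_f(\theta^2)+o(1)\Big).$$

### 2.3 Main results

**Theorem 2.5 (Number of CRSes).**
$$-O(n\log^5n)\;\le\;\log|R_n|-N\log(\lambda_n/e)\;\le\;O(n\log^2n).$$
*Consequently, by (2),*
$$|R_n|=(4n/e)^N\exp\Big(-\tfrac a2\,n^{4/3}+O(n\log^5n)\Big).$$

**Remark:** The mean number of linear orders per CRS is therefore
$$N!/|R_n|=(n/8)^N\exp\Big(\tfrac a2\,n^{4/3}+O(n\log^5n)\Big).$$
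In [2, Section 5] its logarithm was placed between roughly $0.15n^2$ and $\frac12n^2\log n$.

**Theorem 2.6 (Length of a typical chain).** *Fix a bounded Lipschitz function $f$ and $\delta>0$. For large $n$, all but a fraction $e^{-n}$ of the CRSes on $n$ points satisfy*
$$\Big|\frac1N\sum_{uv\in\binom S2}f\big(D(uv)/n^{1/3}\big)-\int_0^\infty f(z)\,\frac{\operatorname{Ai}(z-a)^2}{\operatorname{Ai}'(-a)^2}\,dz\Big|\le\delta .$$

**Remark:** Heuristically, each pair contributes a factor $4$ for the shape, $n$ for the label, and $1/e$ because no pair may repeat. Keeping depths near $h$ costs order $h^{-2}$ per pair, and avoiding ancestors costs $h/n$. These two costs balance at $h\asymp n^{1/3}$.

## 3. Upper Bound by Revealing Pieces in Random Order

### 3.1 Cutting the forest

Fix a nonempty family $R'\subseteq R_n$, and let $F$ be the chain forest of a uniform element of $R'$. Put $k:=\lfloor n/(100\ell)\rfloor$.

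While some tree of $F$ has at least $k$ edges, take the leftmost among the deepest nodes with at least $k$ edges below them. Each branch at this node has at most $k$ edges. Remove its branches from the left until at least $k$ edges have gone. These branches, rooted at a copy of the node, form a *piece*. When the procedure stops, the $n$ remaining trees are the final pieces.

We obtain chain trees $P_1,\dots,P_J$, numbered in order of removal, with
$$|P_i|\le n/(50\ell),\qquad J=O(n\ell).$$
Put $\Delta_i:=\Delta(P_i)$. The *home* of a node of $F$ is the piece containing the edge to its parent. The home of a root of $F$ is its final piece.

Let $\Gamma$ record $J$, the sizes $|P_i|$, and, for the root of each piece, its home and its preorder position there. Then $\Gamma$ and the pieces determine $F$, and $\Gamma$ takes at most $\exp(O(n\ell^2))$ values. By Lemma 2.3(a),
$$\log|R'|\le\operatorname{Ent}(P_1,\dots,P_J\mid\Gamma)+O(n\ell^2).\tag{3}$$

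In Sections 3 and 5, $b$ ranges over the $N$ non-root nodes of $F$. We write $b\in P_i$ when $P_i$ is its home, $h(b)$ for its depth **within its home**, and $u_b$ for the label of its parent.

### 3.2 Available labels

Give the pieces independent uniform times $y_i\in[0,1]$, independent of $F$, and reveal them in decreasing order of time. When the turn of $P_i$ comes, call a label $w$ *available* for $b\in P_i$ unless one of the following holds:

1. $w$ labels an ancestor of $b$ within $P_i$;
2. $u_bw$ lies in a piece already revealed;
3. $w$ labels an ancestor in $F$ of the root of $P_i$, and the home of that ancestor is already revealed.

Let $A_b$ be the number of available labels. The true label of $b$ is always available.

Availability is determined by $\Gamma$, the revealed pieces, and the labels of the ancestors of $b$ within $P_i$. For rule 3, this is because $\Gamma$ says where the path from $P_i$ towards the root of its tree enters each piece.

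Let $\rho_b$ count the ancestors $z$ of the root of $P_i$ for which the pair $\{u_b,\text{label of }z\}$ does not lie in the home of $z$. Rule 3 and $\rho_b$ are needed only for Theorem 2.6.

**Lemma 3.1.** *For fixed $F$ and $b\in P_i$, averaging over the times gives*
$$\mathbf E\log\frac{A_b+4}{n-h(b)}\le-1+\frac{4\ell(\Delta_i+4)}{n}-\frac{\rho_b}{12n}.$$

*Proof.* Write $h=h(b)$, and condition on $y_i=y$. Of the $n-h$ labels $w$ that survive rule 1, at most $\Delta_i$ have $u_bw\in P_i$. For each of the others, $u_bw$ lies in another piece, which is unrevealed with probability $y$. If such a $w$ is counted by $\rho_b$, then two different pieces must be unrevealed. Thus
$$\mathbf E[A_b\mid y]\le\Delta_i+y(n-h)-y(1-y)\rho_b .$$
Since $y(n-h)+\Delta_i+4\le2n$, Jensen's inequality gives
$$\mathbf E[\log(A_b+4)\mid y]\le\log\big(y(n-h)+\Delta_i+4\big)-\frac{y(1-y)\rho_b}{2n}.$$
Put $\beta:=(\Delta_i+4)/(n-h)$, so that $1/n\le\beta\le2(\Delta_i+4)/n\le1$. Now integrate over $y$, using
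$$\int_0^1\log(y+\beta)\,dy=(1+\beta)\log(1+\beta)-\beta\log\beta-1\le-1+2\beta\ell.\qquad∎$$

### 3.3 The entropy estimate

**Proposition 3.2.** *For every nonempty $R'\subseteq R_n$,*
$$\log|R'|\le N\log(\lambda/e)-\frac1{10}\,\mathbf E\sum_i\Delta_i-\frac1{12n}\,\mathbf E\sum_b\rho_b+O(n\ell^2).$$

**Remark:** The case $R'=R_n$ gives the upper bound of Theorem 2.5.

*Proof.* Fix the times. Let $\nu_i$ be any measure of mass at most $1$ on labelled shapes that is determined by $\Gamma$ and the pieces revealed before $P_i$. The chain rule and Gibbs' inequality give
$$\operatorname{Ent}(P_1,\dots,P_J\mid\Gamma)\le\mathbf E\sum_i-\log\nu_i(P_i).\tag{4}$$

We choose $\nu_i$ to favour one label, in order to absorb the term $\Delta_i$ of Lemma 3.1. Pick $v^*\in S$ and the root label uniformly, and grow a tree in preorder by the following rules.

- A node at depth $h$ has $c$ children with weight $(1-q_h)q_h^c$. If its label is $v^*$, this weight is multiplied by $\frac14(\frac54)^c$.
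- A new node with $A$ available labels takes each of them with weight $1/(A+4)$. For the label $v^*$, this weight is multiplied by $5$.

At each step the weights sum to at most $1$. For the first rule this holds because $(1-q)/(1-\frac54q)\le4$ when $q\le\frac34$.

For the tree $P_i$, the extra multipliers have product at least $\frac14(\frac54)^{\deg_{P_i}(v^*)}$. Keep only a choice of $v^*$ of largest degree, and apply Proposition 2.4(a):
$$-\log\nu_i(P_i)\le|P_i|\log\lambda_{n+1}-\Delta_i\log\tfrac54+\sum_{b\in P_i}\log\frac{A_b+4}{n-h(b)}+\log(16n^2).$$
Average over the times and use Lemma 3.1. Within one piece the terms $4\ell(\Delta_i+4)/n$ total at most $0.08(\Delta_i+4)$, whereas $\log\frac54>0.22$. Finally, $\sum_i|P_i|=N$, and $N\log(\lambda_{n+1}/\lambda)=O(n)$ by (2). The result follows from (3) and (4). ∎

## 4. Lower Bound by Random Greedy Packing

### 4.1 Balanced graphs

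We remove random chain trees from $K_n$, one after another. For a graph $G$ on $S$ with $m$ edges, put
$$p:=m/N,\qquad d:=2m/n,\qquad\varepsilon:=\ell^2/\sqrt d,\qquad s:=\lfloor d/\ell^3\rfloor .$$
Let $\Lambda_G$ be the Laplacian of $G$, and put $\Pi:=I-\mathbf 1\mathbf 1^{\mathsf T}/n$. Call $G$ **balanced** if, in operator norm,
$$\|\Lambda_G/(np)-\Pi\|\le\varepsilon .$$

Suppose $G$ is balanced and $d\ge\ell^{9/2}$, so that $\varepsilon=o(1)$. The matrix inside the norm annihilates $\mathbf 1$, so its diagonal entries are at most $\varepsilon(1-1/n)$ in modulus. Hence
$$|\deg v-d|\le\varepsilon d\quad\text{for all }v.$$
It follows that the adjacency matrix is within $3\varepsilon d$ in norm of the rank one matrix $p\mathbf 1\mathbf 1^{\mathsf T}$. Therefore all eigenvalues but one of the random walk matrix $Q$ have modulus at most $\frac12$.

Let $(V_j)$ be the random walk started from its stationary law $\pi(v)=\deg v/(2m)$. Since $\operatorname{tr}Q^2\le2n/d$, for $j\ge2$ we have
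$$\Pr[V_0=V_j]\le\frac{1+\varepsilon}{n}\operatorname{tr}Q^j\le\frac{1+\varepsilon}{n}+O(2^{-j}/d).\tag{5}$$

### 4.2 Removing one tree

**Proposition 4.1 (One step).** *Let $G$ be balanced, with $d\ge\ell^{9/2}$, and put $\eta:=\varepsilon/\sqrt\ell$. There is a random chain tree $P$ with $s$ pairs, all of them edges of $G$, such that:*

(a) *$\Delta(P)=O(\ell^2)$ always;*

(b) *every edge of $G$ lies in $P$ with probability $(1+O(\eta))\,s/m$;*

(c) *$\operatorname{Ent}(P)\ge s\log(p\lambda)-O(\ell)$.*

**Remark:** The error $\eta$ in (b) is of smaller order than $\varepsilon$. This is what will keep the remaining graph balanced.

*Proof.* Put $H:=H(s)$ and $\Delta_0:=\ell(20\ell+1)$. We shall use
$$H^2/d=O(1/\ell),\qquad H\Delta_0/d=O(\eta),\qquad H^3=O(n\ell^3),\qquad H\varepsilon=O(\ell^2).\tag{6}$$

*Step 1: A self-avoiding walk is nearly reversible.* Let $\gamma=(v_0,\dots,v_h)$ be a path in $G$ with distinct vertices, where $1\le h\le H$. Let $X_i$ and $X_i'$ count the $G$-neighbors of $v_i$ that come earlier and later in $\gamma$, respectively. Define
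$$\kappa(\gamma):=\frac1{2m}\prod_{i=1}^{h-1}\frac1{\deg v_i-X_i}.$$
This is the law of the walk that starts from $\pi$ and always moves to a uniform unvisited neighbor. Its first directed edge is uniform.

The sums of the $X_i$ and of the $X_i'$ over $0\le i\le h$ both count the edges of $G$ spanned by $\gamma$. Their sums over $1\le i\le h-1$ therefore differ by at most $H$. Moreover
$$-\log(1-X_i/\deg v_i)=X_i/d+O(\varepsilon H/d+H^2/d^2),$$
and likewise for $X_i'$. So the reversed path $\bar\gamma$ satisfies
$$\log\frac{\kappa(\gamma)}{\kappa(\bar\gamma)}=O\Big(\frac Hd+\frac{\varepsilon H^2}{d}+\frac{H^3}{d^2}\Big)=O(\eta).\tag{7}$$

*Step 2: Labelling a shape.* Fix a tame shape $\tau$ with $s$ edges. Label its root according to $\pi$, and its other nodes in preorder. A node $b$ whose parent has label $u$ receives a uniform *legal* label. This means a $G$-neighbor $w$ of $u$ such that $w$ labels no ancestor of $b$ and $uw$ has not yet been used in the tree. Declare failure, and stop, if some label is given to more than $\ell$ nodes.

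Until failure, each label lies in at most $\Delta_0$ used pairs. Let $X$ count the ancestors of $b$ whose labels are adjacent to $u$. The number $A_b$ of legal labels then satisfies
$$d/2\le\deg u-X-\Delta_0\le A_b\le\deg u-X.\tag{8}$$
So the probability of failure is at most $n(2s/d)^{\lfloor\ell\rfloor}\le n^{-10}$. Condition on success. The result is a chain tree that satisfies (a).

*Step 3: The law of one branch.* Fix a node $b$ at depth $h\ge1$, and a path $\gamma$ as in Step 1. We claim that
$$\Pr[\text{the labels from the root to }b\text{ are }\gamma\mid\text{success}]=(1+O(\eta))\,\kappa(\gamma).\tag{9}$$

Consider the process in which these $h+1$ nodes are forced to take the labels $\gamma$, while the other nodes are labelled as before. Kill it on failure, or when a forced label is illegal. The probability that the original process succeeds and produces $\gamma$ equals
$$\pi(v_0)\;\mathbf E\Big[\mathbf 1_{\text{not killed}}\prod_{b'}A_{b'}^{-1}\Big],$$
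where the expectation refers to the forced process and $b'$ runs over the forced non-root nodes. By (8), $\pi(v_0)\prod A_{b'}^{-1}$ lies between $\kappa(\gamma)$ and $(1+2\Delta_0/d)^H\kappa(\gamma)$.

It remains to bound the chance of being killed. Failure again has probability at most $n^{-10}$, since the forced labels are distinct. A forced label is illegal only if an unforced node has already used an edge of $\gamma$. The parent of such a node has its label on $\gamma$. At most $(H+1)\Delta_0$ nodes with such a parent are labelled before failure, and each uses an edge of $\gamma$ with conditional probability at most $4/d$. By (6) this proves (9).

By (7) and (9), the directed pair on the edge into $b$ is uniform on the directed edges of $G$, up to a factor $1+O(\eta)$. Different nodes use different pairs, so summing over $b$ proves (b).

*Step 4: Entropy.* Keep $b$, $u$ and $X$ as above. By (6) and (8),
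$$\log A_b\ge\log\deg u-X/\deg u-O(\ell^2/d).$$
Put $\zeta:=\deg u/d-1$, so that $|\zeta|\le\varepsilon$. Under $\pi$, the mean of $\zeta$ is nonnegative by the Cauchy–Schwarz inequality. The law of $u$ is $(1+O(\eta))\pi$, and $\log(1+\zeta)\ge\zeta-\zeta^2$. Hence
$$\mathbf E\log\deg u\ge\log d-O(\varepsilon^2).$$

Next, $\kappa(\gamma)$ is at most $1+O(H^2/d)$ times the probability that the stationary walk follows $\gamma$. For that walk, $X/\deg u$ is the chance of stepping from $u$ to an earlier vertex. By (5), (6) and (9),
$$\mathbf E\frac X{\deg u}\le\big(1+O(\eta+H^2/d)\big)\sum_{j=2}^h\Pr[V_0=V_j]\le\frac hn+O(\ell^3/d).$$
Since $\varepsilon^2=\ell^4/d$, $d=p(n-1)$ and $\log(n-h)\le\log n-h/n$, we conclude that
$$\mathbf E\log A_b\ge\log\big(p(n-h)\big)-O(\ell^4/d).$$

Given success, a labelling has probability at most $2\prod_bA_b^{-1}$. So the labelling of $\tau$ has entropy at least $\log\omega(\tau)+s\log p-O(\ell)$. Finally, choose $\tau$ among the tame shapes with $s$ edges, with probability proportional to $\omega(\tau)$. Adding the entropy of $\tau$ and using Proposition 2.4(b) gives (c). ∎

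### 4.3 The remaining graph stays balanced

Put $m_0:=N$ and $m_{j+1}:=m_j-s_j$, where $p_j,d_j,\varepsilon_j,\eta_j,s_j$ are the parameters belonging to $m_j$. These sequences are deterministic. Let $T$ be the first index with $d_T<\ell^{9/2}$. Since $s_j\ge m_j/(n\ell^3)$ for $j<T$, we have $T=O(n\ell^4)$.

Start with $G_0=K_n$. If $j<T$ and $G_j$ is balanced, draw a tree $P_j$ from Proposition 4.1, and delete its pairs to form $G_{j+1}$. Otherwise stop.

**Lemma 4.2.** *With probability at least $1-n^{-3}$, the process completes all $T$ steps.*

*Proof.* We use Tropp's matrix Freedman inequality [13] in the following form. Let $Y$ be a sum of symmetric $n\times n$ martingale differences, each of norm at most $R$. Suppose the sum of their conditional second moments always has norm at most $\sigma^2$. Then
$$\Pr[\|Y\|\ge t]\le2n\exp\Big(-\frac{t^2/2}{\sigma^2+Rt/3}\Big).$$

Let $M_j:=\Lambda_{G_j}/(np_j)$, held constant once the process stops. Then $M_0=\Pi$, and while the process runs,
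$$M_{i+1}-M_i=\frac{(s_i/m_i)\Lambda_{G_i}-\Lambda_{P_i}}{np_{i+1}}.$$
Here $\Lambda_{P_i}$ is the Laplacian of the graph formed by the pairs of $P_i$.

A Laplacian is a sum of positive semidefinite matrices, one for each edge. So by Proposition 4.1(b), the conditional mean of this increment has norm $O(\eta_is_i/m_i)$. By Proposition 4.1(a), $\|\Lambda_{P_i}\|=O(\ell^2)$, and hence $\Lambda_{P_i}^2\preceq O(\ell^2)\Lambda_{P_i}$. Thus the centered increment has norm $O(\ell^2/d_i)$, and its conditional second moment has norm $O(\ell^2s_i/(m_id_i))$.

Fix $j<T$. For $\alpha>0$, comparison with an integral gives
$$\sum_{i<j}\frac{s_i}{m_i}\,d_i^{-\alpha}\le\frac{d_j^{-\alpha}}{\alpha}.$$
Taking $\alpha=\frac12$, the conditional means before time $j$ add up to $O(\eta_j)$ in norm, which is less than $\varepsilon_j/2$. Taking $\alpha=1$, we may use $R,\sigma^2=O(\ell^2/d_j)$. With $t=\varepsilon_j/2$ we obtain
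$$\Pr[\|M_j-\Pi\|>\varepsilon_j]\le2n\,e^{-\Omega(\ell^2)}.$$
A union bound over $j$ completes the proof. ∎

### 4.4 Proof of the lower bound in Theorem 2.5

By the chain rule, Proposition 4.1(c) and Lemma 4.2, the sequence of trees produced has entropy at least
$$\sum_{j<T}s_j\log(p_j\lambda)-O(T\ell)\;\ge\sum_{m=m_T+1}^{N}\log\frac{m\lambda}{N}-O(n\ell^5).$$
The missing terms, those with $m\le m_T$, total at most $O(n\ell^{9/2}\log\ell)$. Since $N!\ge(N/e)^N$, the entropy is at least $N\log(\lambda/e)-O(n\ell^5)$.

By Lemma 2.3(b), each possible sequence is determined by a CRS and a list of at most $T$ root labels. So the entropy is at most $\log|R_n|+T\log(n+1)$, and the lower bound follows. ∎

## 5. The Length of a Typical Chain

We now prove Theorem 2.6, in the notation of Section 3. Let $R'$ be any family with $|R'|\ge e^{-n}|R_n|$. It suffices to show that a uniform element of $R'$ satisfies
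$$\mathbf E\,\frac1N\sum_{uv}f\big(D(uv)/n^{1/3}\big)=\int fU^2+o(1).\tag{10}$$
Indeed, the CRSes whose average is too large by $\delta$ then cannot form such a family, and neither can those whose average is too small. The same argument works with $e^{-n}/2$ in place of $e^{-n}$, which accounts for the two cases together.

Theorem 2.5 gives
$$\log|R'|\ge N\log(\lambda/e)-O(n\ell^5).\tag{11}$$
Comparing this with Proposition 3.2, we find
$$\mathbf E\sum_i\Delta_i=O(n\ell^5),\qquad\mathbf E\sum_b\rho_b=O(n^2\ell^5).\tag{12}$$

### 5.1 Depth within a piece

Fix $\theta\in[-1,1]$, and use (4) with a different measure $\nu_i$. The size $s=|P_i|$ is known from $\Gamma$. Give each shape with $s$ edges the weight that it has in the sum of Proposition 2.4(c), divided by $\lambda(\theta)^s$. Then choose the root label uniformly, and each other label uniformly among those available. By (3), Lemma 3.1 and (12),
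$$\log|R'|\le N\log(\lambda(\theta)/e)-\theta n^{-2/3}\,\mathbf E\sum_bf\big(h(b)/n^{1/3}\big)+O(n\ell^5).$$
Combine this with (11), and divide by $Nn^{-2/3}$:
$$\theta\Big(\mathbf E\,\frac1N\sum_bf\big(h(b)/n^{1/3}\big)-\int fU^2\Big)\le O_f(\theta^2)+o(1).$$
Let $n\to\infty$, and then let $\theta\to0$ from each side. This proves (10) with depths measured inside the pieces.

### 5.2 Depth of the root of a piece

Let $r_i$ be the depth in $F$ of the root of $P_i$. The pair on the edge into $b\in P_i$ has depth $r_i+h(b)$. Put $r_i':=\min\{r_i,\lfloor n^{1/3}\rfloor\}$. Since $f$ is bounded and Lipschitz, it remains to show that
$$\mathbf E\sum_i|P_i|\,r_i'=o(Nn^{1/3}).\tag{13}$$

Put $t:=n^{8/9}$, and call $(j,w)$ *heavy* if $\deg_{P_j}(w)>t$. At most $\sum_j\Delta_j/t$ pieces have a heavy label, and each has at most $n/t$ of them. So at most $nt^{-2}\sum_j\Delta_j$ choices of $(j,w)$ are heavy.

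For each $i$, select $r_i'$ ancestors of the root of $P_i$. Their labels are distinct. Consider one of them, with label $w$ and home $P_j$, such that $(j,w)$ is not heavy. At most $t$ points $u$ have $uw\in P_j$, and each of these equals $u_b$ for at most $\Delta_i$ nodes $b\in P_i$. So this ancestor is counted by $\rho_b$ for all but $t\Delta_i$ of the nodes $b\in P_i$. Therefore
$$\sum_i|P_i|\,r_i'\le\sum_b\rho_b+\big(Nnt^{-2}+n^{1/3}t\big)\sum_i\Delta_i .$$
By (12), the right side has mean $O(n^{20/9}\ell^5)=o(n^{7/3})$. This proves (13), and with it Theorem 2.6. ∎

## 6. Conclusions and Future Work

The largest zero of one Hermite polynomial determines the number of metrizable ranking systems up to a factor $\exp(O(n\log^5n))$. We expect the logarithms to be removable. For $n=2,3,4$, the quantity $N!\,(\lambda_n/N)^N$ equals $1$, $6$ and about $404$, while $|R_n|$ equals $1$, $6$ and $426$. Does the $n$th root of the ratio converge?

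The chain in Theorem 2.6 also evolves in time. It is natural to ask whether its length, observed over order $n^{2/3}$ steps, converges to the Ferrari–Spohn diffusion [6].

One could also let two populations rank each other, replacing $K_n$ by a complete bipartite graph. Laguerre polynomials should then take the place of Hermite polynomials, but we have not carried this out.

## Appendix A. Proof of Proposition 2.4

### A.1 A branching process for shapes

Put $x:=y^{-2}$ and $g_h:=y\,He_{n-h-1}(y)/He_{n-h}(y)$. The Hermite recurrence becomes
$$g_{n-1}=1,\qquad g_h=\frac1{1-q_h},\qquad\text{where }q_h:=(n-h-1)\,x\,g_{h+1},\quad q_{n-1}:=0 .$$
The weighted generating function for subtrees rooted at depth $h$ obeys the same recurrence. Hence $g_0=\sum_\tau\omega(\tau)x^{|\tau|}$ as a power series. Since $He_n'=nHe_{n-1}$, we also have
$$g_0=\frac1n\sum_{\xi:\,He_n(\xi)=0}\frac1{1-\xi/y},\qquad\text{and so}\qquad\sum_{|\tau|=s}\omega(\tau)\ge\frac{\lambda^s}{n}.\tag{14}$$

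Now take $y=\sqrt{\lambda_{n+1}}$. By interlacing of zeros, every $g_h$ is positive, so $0\le q_h<1$. Downward induction gives $g_h\ge g_{h+1}$. The equation $He_{n+1}(y)=0$ gives $g_0=\lambda_{n+1}/n\le4$. Therefore $q_h\le\frac34$ for all $h$.

Consider the branching process in which a node at depth $h$ has $c$ children with probability $(1-q_h)q_h^c$. The factors $g_h$ cancel at all non-root nodes, so the process produces $\tau$ with probability $\omega(\tau)x^{|\tau|}/g_0$. This proves part (a).

### A.2 Tame shapes

By (2) and (14), for $s\le n$ the process has exactly $s$ edges with probability $\Omega(1/n)$. For part (b), it suffices to show that it has $s$ edges and fails to be tame with probability $o(1/n)$.

The chance that one of the first $s+1$ nodes has more than $20\ell$ children is at most $(n+1)(3/4)^{20\ell}=o(1/n)$. It remains to bound the height.

Suppose first that $s\le n^{2/3}$. Each shape with $s$ edges has probability at most $(nx)^s=O(4^{-s})$. Its contour is a $\pm1$ walk of length $2s$. By the maximal Hoeffding inequality, at most $4^se^{-H(s)^2/(4s)}=4^se^{-25\ell^2}$ such walks exceed height $H(s)$.

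Suppose instead that $s>n^{2/3}$. Put $r:=n^{-1/3}$ and $h_0:=\lceil4n^{1/3}\rceil$. For $h\ge h_0$, (2) gives $4(n-h-1)x\le1-r^2$. Downward induction then gives $g_h\le2/(1+r)$, so the mean number of children is $g_h-1\le1-r$. Hence a given node at depth $h_0$ has a descendant deeper than $H(s)$ with probability at most $(1-r)^{H(s)-h_0}\le n^{-9}$. A union bound over the first $s$ nodes at depth $h_0$ proves part (b).

### A.3 The top eigenvector

Let $B$ be the symmetric tridiagonal matrix on $\{0,\dots,n-1\}$ with zero diagonal and $B_{h-1,h}=\sqrt{n-h}$. Its characteristic polynomial is $He_n$, and the $(0,0)$ entry of its resolvent is $He_{n-1}/He_n$. Let $\psi$ be its positive unit eigenvector, with eigenvalue $\xi:=\sqrt\lambda$. By (14), $\psi_0^2=1/n$.

Put $\psi_{-1}:=0$. For $h=O(n^{1/3})$, the eigenvalue equation and (1) give
$$\psi_{h+1}-2\psi_h+\psi_{h-1}=\Big(\frac hn-\frac a{n^{2/3}}\Big)\psi_h+O\Big(\frac{\psi_h+\psi_{h-1}}n\Big).$$
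For the sequence $n^{1/6}\psi_h$, this is a consistent difference scheme, with mesh $n^{-1/3}$, for the initial value problem
$$U''=(z-a)U,\qquad U(0)=0,\qquad U'(0)=1 .$$
By the discrete Gronwall inequality, $n^{1/6}\psi_{\lfloor zn^{1/3}\rfloor}\to U(z)$ locally uniformly.

The numbers $\mu_h:=2B_{h-1,h}\psi_{h-1}\psi_h/\xi$, for $h\ge1$, are positive and sum to $1$. Also $n^{1/3}\mu_{\lfloor zn^{1/3}\rfloor}\to U(z)^2$ for $z>0$. Since $\int U^2=1$, Scheffé's lemma gives
$$\sum_h\mu_h\,f(h/n^{1/3})\to\int fU^2.\tag{15}$$

### A.4 Tilting the weights

Form $B_\theta$ by multiplying $B_{h-1,h}$ and $B_{h,h-1}$ by $\exp\big(\frac12\theta n^{-2/3}f(h/n^{1/3})\big)$. Reading shapes as contour walks shows that the sum in part (c) equals $(B_\theta^{2s})_{00}$. So we may take $\lambda(\theta):=\|B_\theta\|^2$. Since $B_\theta$ has nonnegative entries, its norm is its top eigenvalue.

The matrix $C:=B_\theta-B$ has norm $O_f(|\theta|n^{-1/6})$. By (1), the gap $\mathfrak g$ between the top two eigenvalues of $B$ is of order $n^{-1/6}$. If a unit vector $v$ has a component of length $\beta$ orthogonal to $\psi$, then
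$$v^{\mathsf T}B_\theta v\le\xi-\mathfrak g\beta^2+\psi^{\mathsf T}C\psi+4\|C\|\beta\le\xi+\psi^{\mathsf T}C\psi+4\|C\|^2/\mathfrak g .$$
By (15),
$$\psi^{\mathsf T}C\psi=\tfrac12\,\xi\, n^{-2/3}\Big(\theta\int fU^2+o(1)\Big),$$
while $\|C\|^2/\mathfrak g=O_f(\theta^2\xi n^{-2/3})$. Taking logarithms proves part (c). ∎
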